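\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{url}

\newcommand{\kwd}[1]{\ensuremath{\mathsf{#1}}}
\newcommand{\Obl}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ann}{\kwd{ann}}
\newcommand{\cl}{\kwd{cl}}
\newcommand{\val}{\kwd{val}}
\newcommand{\out}{\kwd{out}}
\newcommand{\key}{\kwd{key}}

\begin{document}

\title{The Cost of a Set of Conditional Obligations in Business Process Full Compliance: A Tight Bound for Monotone Aggregation and a Faster Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In this paper, we study how fast an acyclic structured process model of size $n$ can be checked against $m$ conditional obligations whose elements are literals. The known procedure aggregates classes along the process tree and takes $O(mn^2)$ steps. We model aggregation by monotone circuits, whose inputs say which tasks may be executed. We prove, with no complexity assumption, that computing the verdicts of all the obligations takes $\Theta(nm^{2/3})$ gates in the worst case, for $m$ up to order $n^3$.

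Fast matrix multiplication beats this bound on large models: for every $\varepsilon>0$, full compliance is decidable in time $\Ot(nm^{1/2+\varepsilon})+m^{O(1)}$. The exponent $1/2$ is optimal unless, for some $\delta>0$, satisfiability of formulae with $\nu$ variables and size $2^{\delta\nu}$ is decidable in time $O(2^{(1-\delta)\nu})$.
\end{abstract}

\section{Introduction}

An organisation rarely has to check a process model against one regulation only. The applicable regulations yield many obligations, all of which speak about the same tasks and the same vocabulary. It is therefore natural to ask how much of the verification can be shared between them.

Proving \emph{full compliance}, that is, that no execution violates any obligation, is co\textbf{NP}-complete in general~\cite{hard}, and even for one unconditional obligation given by a formula~\cite{unconditional}. Colombo Tosatto, Governatori and van Beest~\cite{source} give a polynomial procedure for acyclic structured models and obligations whose requirement, trigger and deadline are literals. It assigns classes from a finite list to the tasks and aggregates them towards the root of the process tree. One pass is made for each obligation and each task that triggers it, which amounts to $O(mn^2)$ steps for a model of size $n$ and $m$ obligations. We know of no published improvement of this bound, and of no lower bound.

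In this paper, we determine how far the aggregation method can be improved, and we give a conditional answer for arbitrary algorithms. Let $N=n+m$.

\begin{description}
\item[Aggregation] Sharing classes between obligations reduces the time to $\Ot(m+nm^{2/3})$, hence from $N^3$ to $\Ot(N^{5/3})$ (Theorem~\ref{t:shared}). We construct instances on which every monotone circuit for the verdicts has $\Omega(nm^{2/3})$ gates, which matches the upper bound up to a constant factor (Theorem~\ref{t:monotone}). No other choice of classes, tables or shared subcomputations can do better within this model.
\item[Arbitrary algorithms] With matrix multiplication the time drops to $\Ot(nm^{1/2+\varepsilon})+m^{O(1)}$, and to $O(N^{1.579})$ (Theorem~\ref{t:matrix}). An exponent below $1/2$ in the first bound, or below $3/2$ in the second, would give an exponential improvement over exhaustive search for satisfiability of exponentially large formulae (Theorem~\ref{t:formula}).
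\end{description}

We prove these results in a wider setting, where the requirement and the deadline are disjunctions containing a fixed number $k$ of literals in total. The exponents $2/3$ and $1/2$ then become $1-1/(k+1)$ and $1-1/k$.

The algorithms borrow several known ideas. We balance the process tree in the manner of Brent~\cite{brent}, and our classes are related to the monomial languages used by Amarilli and Paperman~\cite{ap} for constrained topological sorting. Tabulating combinations at the nodes of a balanced tree appears in the set intersection structure of Cohen and Porat~\cite{cp}. Treating only the frequent elements by matrix products follows Alon, Yuster and Zwick~\cite{ayz}. What makes such products applicable here is that a violation needs a single occurrence of the trigger.

The monotone lower bounds embed functions proved hard by Wegener~\cite{wegener} and by Razborov~\cite{razborov}, Alon and Boppana~\cite{ab}. Similar clique reductions are used for data structures by Jin and Xu~\cite{jx}. The reduction from satisfiability splits the variables as in Williams~\cite{williams}, and starts from general formulae as proposed by Abboud et al.~\cite{ahvw}. We do not assume the Exponential Time Hypothesis or its strong form, whose refutation has recently been reported (see~\cite{afterETH,ethdead}).

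The paper proceeds as follows. Section~\ref{sec:problem} defines the problem and the circuit model. Section~\ref{sec:sketches} introduces our classes, and Section~\ref{sec:shared} the two algorithms. Section~\ref{sec:lower} presents the lower bounds, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendices.

\section{Proving Full Compliance}\label{sec:problem}

We first recall the two components of the problem from~\cite{source}, and then describe how we measure the cost of aggregation.

\subsection{Process Models}

\begin{definition}[Blocks and Executions]
A \emph{block} is a task, or is one of $\kwd{SEQ}(B_1,B_2)$, $\kwd{XOR}(B_1,B_2)$ and $\kwd{AND}(B_1,B_2)$ for blocks $B_1,B_2$ with no common task. The only execution of a task is the task itself. An execution of $\kwd{XOR}(B_1,B_2)$ is an execution of $B_1$ or of $B_2$. An execution of $\kwd{SEQ}(B_1,B_2)$ is the concatenation, and one of $\kwd{AND}(B_1,B_2)$ an interleaving, of an execution of $B_1$ and one of $B_2$.
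\end{definition}

The three operators are associative, so we also write them with any positive number of arguments.

\begin{definition}[Process and Size]
A \emph{process} is a block $P=\kwd{SEQ}(\kwd{start},B,\kwd{end})$ in which every task $e$ carries a consistent set $\ann(e)$ of literals. The \emph{weight} of $e$ is $1+|\ann(e)|$. The \emph{size} $n$ of $P$ is the total weight of its tasks.
\end{definition}

The state of an execution starts empty, and each task overwrites the atoms that it mentions. Thus a literal $l$ \emph{holds} at a position if some task up to that position carries $l$ or its complement $\overline{l}$, and the last such task carries $l$. A disjunction holds if one of its literals does.

\subsection{Conditional Obligations}

\begin{definition}[Obligation]
An obligation of \emph{width} $k\ge2$ is $\Obl^o\langle r,t,d\rangle$, where the type $o$ is achievement or maintenance, the trigger $t$ is a literal, the requirement is $r=l_1\vee\dots\vee l_h$, and the deadline is $d=l_{h+1}\vee\dots\vee l_k$, for literals $l_1,\dots,l_k$ and $1\le h<k$.
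\end{definition}

The obligations of~\cite{source} are those of width $2$.

\begin{definition}[Violation]\label{def:violation}
An execution \emph{violates} $\Obl^o\langle r,t,d\rangle$ if it has positions $i\le j$ such that the task at $i$ carries $t$ and the following is true.
\begin{description}
\item[Achievement] $r$ holds nowhere in $[i,j]$, and either $d$ holds at $j$ or $j$ is the last position.
\item[Maintenance] $r$ does not hold at $j$, and $d$ holds nowhere in $[i,j)$.
\end{description}
A process is \emph{fully compliant} with a set $Q$ of obligations if none of its executions violates a member of $Q$.
\end{definition}

In~\cite{source} it is assumed that $\kwd{start}$ carries the complement of the requirement and that $\kwd{end}$ carries the deadline. Under these assumptions, Definition~\ref{def:violation} is the negation of compliance as defined there. Our algorithms do not need the assumptions, and our hard instances satisfy them.

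Throughout, $m=|Q|\ge1$ and the width $k$ is fixed. Constants may depend on $k$, and $\Ot$ hides factors polylogarithmic in $n+m$. Algorithms are deterministic and run on a word RAM.

\subsection{Aggregation as a Monotone Circuit}

The procedure of~\cite{source} keeps, for each node, a set of classes describing executions that the node offers. It takes unions at \kwd{XOR} nodes, and looks up each pair of classes in a table at \kwd{SEQ} and \kwd{AND} nodes. This makes equal sense when some tasks are \emph{blocked}, as in configurable process models~\cite{configurable}: a blocked task offers no execution and gets the empty set of classes.

\begin{definition}[Verdicts]
Give each task $e$ a Boolean variable $x_e$, where $x_e=0$ means that $e$ is blocked. The \emph{verdict} $\kwd{viol}_q(x)$ of an obligation $q$ is $1$ if some execution without blocked tasks violates $q$. Give each obligation a variable $y_q$, saying whether it applies. The \emph{overall verdict} is
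\[
\kwd{Viol}(x,y)=\bigvee_{q\in Q}\bigl(y_q\wedge\kwd{viol}_q(x)\bigr).
\]
\end{definition}

The process is fully compliant exactly when $\kwd{Viol}$ is $0$ on the all-ones input. A \emph{monotone circuit} has binary $\wedge$ and $\vee$ gates, constants and unbounded fan-out. It may depend on $P$ and $Q$ in any way.

With one wire per class, a union or a table aggregation costs $O(1)$ monotone gates. Consider any sequence of such steps, over a fixed finite list of classes, that is chosen for the given instance and is correct whichever tasks are blocked. It yields a monotone circuit of size proportional to its length. This is the sense in which our circuit lower bounds limit the aggregation method. They do not bound the running time of arbitrary programs.

\section{Failure Sketches}\label{sec:sketches}

The classes of~\cite{source} are relative to one chosen trigger task. We need classes that deal with all trigger tasks at once.

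There are $O(1)$ choices of the type $o$ and the index $h$, and we treat each separately. An obligation is then a tuple $q=(l_0,l_1,\dots,l_k)$ with $l_0=t$. We also use tuples in which some entries are a blank $\bot$.

\begin{definition}[Letters and Failing Words]
A \emph{letter} is an element of $\{+,-,0\}^{k+1}$. Coordinate $c$ of the letter $\lambda_q(e)$ is $+$ if $l_c\in\ann(e)$, is $-$ if $\overline{l_c}\in\ann(e)$, and is $0$ otherwise or if $l_c=\bot$.

Coordinate $c$ \emph{holds} at a position of a word if its last non-zero entry up to that position exists and is $+$. A word is \emph{failing} if it satisfies Definition~\ref{def:violation}, where coordinate $c$ stands for $l_c$ and carrying $t$ means having $+$ in coordinate $0$.
\end{definition}

An execution violates $q$ exactly when $\lambda_q$ maps it to a failing word.

\begin{definition}[Sketches and Classes]
Let $g=4k+5$. A word $w$ has the \emph{sketch} $s=(s_1,\dots,s_g)$ if $w=w_1\cdots w_g$, where $s_\mu$ is the set of letters occurring in the possibly empty factor $w_\mu$. A \emph{failure sketch} is a sketch that only failing words have. The \emph{class} $\cl(X)$ of a set $X$ of words is the set of all sketches of its words.
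\end{definition}

The number of sketches depends only on $k$. It is large, and we make no attempt to reduce it.

\begin{lemma}[Failure Sketch]\label{l:sketch}
A set of words contains a failing word if and only if its class contains a failure sketch.
\end{lemma}

Let $s\cup s'$ be the componentwise union of two sketches. Write $s\trianglelefteq s'$ if $s_\mu\neq\emptyset$ and $s'_{\mu'}\neq\emptyset$ imply $\mu\le\mu'$.

\begin{lemma}[Aggregation]\label{l:agg}
Let $X$ and $Y$ be sets of words. Their union has class $\cl(X)\cup\cl(Y)$. The set of their interleavings has class $\{s\cup s'\mid s\in\cl(X),\ s'\in\cl(Y)\}$. Their concatenation $XY$ has class $\{s\cup s'\mid s\in\cl(X),\ s'\in\cl(Y),\ s\trianglelefteq s'\}$.
\end{lemma}

\section{Approach: \emph{Shared Evaluation}}\label{sec:shared}

A small part of a process mentions few literals, so many obligations look alike on it. To exploit this, we first rebuild the process from parts whose weights decrease geometrically.

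\subsection{Balanced Decomposition}

A \emph{context} is a block in which one proper sub-block is replaced by a hole $\Box$.

\begin{definition}[Decomposition]
A \emph{decomposition} of $P$ is an expression tree that evaluates to $P$ and has each task as exactly one leaf. An inner node either turns a block $B$ into a context $\kwd{op}(\Box,B)$ or $\kwd{op}(B,\Box)$, where $\kwd{op}\in\{\kwd{SEQ},\kwd{XOR},\kwd{AND}\}$, or fills the hole of a context $C$ with a block or context $D$, giving $C[D]$. We write $|u|$ for the total weight of the tasks below a node $u$.
\end{definition}

\begin{lemma}[Balancing]\label{l:balance}
In time $\Ot(n)$ one can compute a decomposition such that $\sum_u|u|=O(n\log n)$ and, for each fixed $\kappa\ge2$,
\[
\sum_u\min(m,|u|^\kappa)=O(nm^{1-1/\kappa}).
\]
\end{lemma}

We fix this decomposition. Given a letter for each task, we assign a \emph{value} to each node. The value of a block is a class. The value of a context is a pair $(S,R)$, made of a class and a binary relation on sketches. It stands for the map $\mathcal{C}\mapsto S\cup R(\mathcal{C})$, where $R(\mathcal{C})$ is the image of $\mathcal{C}$ under $R$. Table~\ref{tab:values} gives the rules.

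\begin{table}[ht]
\centering
\begin{tabular}{|l|l|}
\hline
Node & Value\\ \hline
task & the class of its one-letter word, or $\emptyset$ if it is blocked\\
$\kwd{XOR}(\Box,B)$, $\kwd{XOR}(B,\Box)$ & $(\mathcal{C},\ \text{identity})$\\
$\kwd{AND}(\Box,B)$, $\kwd{AND}(B,\Box)$ & $(\emptyset,\ \{(s,s\cup s')\mid s'\in\mathcal{C}\})$\\
$\kwd{SEQ}(\Box,B)$ & $(\emptyset,\ \{(s,s\cup s')\mid s'\in\mathcal{C},\ s\trianglelefteq s'\})$\\
$\kwd{SEQ}(B,\Box)$ & $(\emptyset,\ \{(s,s\cup s')\mid s'\in\mathcal{C},\ s'\trianglelefteq s\})$\\
$C[B]$ & $S\cup R(\mathcal{C})$\\
$C[C']$ & $(S\cup R(S'),\ R\circ R')$\\ \hline
\end{tabular}
\medskip
\caption{Values, where $B$, $C$ and $C'$ have values $\mathcal{C}$, $(S,R)$ and $(S',R')$.}\label{tab:values}
\end{table}

By Lemma~\ref{l:agg} and induction, the map of a context sends the class of whatever fills its hole to the class of the result. Hence the value of the root is the class of the words spelled by the executions without blocked tasks. We write $\val(u,q)$ for the value of $u$ under the letters $\lambda_q$.

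\subsection{Shared Evaluation Procedure}

\begin{definition}[Projection]
Let $L(u)$ be the set of literals $l$ such that a task below $u$ carries $l$ or $\overline{l}$. The \emph{projection} $q|u$ is obtained from $q$ by replacing each entry outside $L(u)$ with $\bot$.
\end{definition}

\begin{example}
If the tasks below $u$ mention only the atom $a$, then $(a,b,c)$ and $(a,\neg c,d)$ both project to $(a,\bot,\bot)$. One evaluation of $u$ serves both obligations.
\end{example}

The procedure computes the distinct projections from the root downwards, and their values from the leaves upwards.

\begin{lemma}[Sharing]\label{l:share}
Let $Q'$ be a set of at most $m$ tuples, all blank outside the same $\kappa\ge2$ coordinates. After time $\Ot(m+nm^{1-1/\kappa})$, any value $\val(u,q)$ with $q\in Q'$ can be read in time $\Ot(1)$. A monotone circuit with $O(nm^{1-1/\kappa})$ gates computes all these values from the variables $x_e$.
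\end{lemma}

\begin{theorem}[Shared Evaluation]\label{t:shared}
Given a process of size $n$ and $m$ obligations of fixed width $k$, the violated obligations can be listed in time $\Ot(m+nm^{1-1/(k+1)})$. The $m$ verdicts are computed together by a monotone circuit with $O(nm^{1-1/(k+1)})$ gates, and $2m$ further gates compute the overall verdict.
\end{theorem}

\subsection{Evaluating the Triggers by Matrix Products}

Lemma~\ref{l:share} is cheaper for $\kappa=k$ than for $\kappa=k+1$. We now reconstruct the verdicts from tuples with one entry left out.

Let $q^{(c)}$ be $q$ with entry $c$ replaced by $\bot$, and call $b=(l_1,\dots,l_k)$ the \emph{body} of $q$. If $u$ has parent $v$, let $M(u)=L(v)$. For the root, let $M(u)$ consist of $L(u)$ and all the literals of the obligations.

\begin{definition}[Witness]
Let $q$ have body $b$. The set $\out(u,b)$ consists of the values which, when put at $u$ while the tasks not below $u$ have the letters $\lambda_{q^{(0)}}$, make the value of the root contain a failure sketch.

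For $1\le c\le k$, the node $u$ is \emph{$c$-thin} if it is a leaf or $l_c\notin L(u)$. It is a \emph{witness} for $q$ if it is $c$-thin for some $c$, all entries of $b$ are in $M(u)$, and $\val(u,q)\in\out(u,b)$.
\end{definition}

\begin{lemma}[Witness]\label{l:witness}
An obligation with a witness is violated by some execution. Conversely, an obligation violated by some execution has a witness $u$ such that all its $k+1$ literals are in $M(u)$.
\end{lemma}

At a $c$-thin inner node, $\val(u,q)$ does not depend on $l_c$, and $\out(u,b)$ does not depend on $t$. Once the other literals are fixed, searching for a witness is therefore a Boolean matrix product, with rows indexed by $l_c$ and columns by $t$. When the process is large, these products have a long inner dimension, and we can use the following result.

\begin{proposition}[Lotti and Romani~\cite{lr}]\label{p:lr}
For every $\varepsilon>0$ there is an integer $p\ge1$ such that a $K\times K^p$ and a $K^p\times K$ rational matrix can be multiplied with $O(K^{p+1+\varepsilon})$ arithmetic operations.
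\end{proposition}

As usual, the same time bound follows for Boolean matrices, up to logarithmic factors.

\begin{theorem}[Matrix Evaluation]\label{t:matrix}
Given a process of size $n$ and $m$ obligations of fixed width $k$, the violated obligations can be listed within each of the following times.
\begin{enumerate}
\item $\Ot(nm^{1-1/k+\varepsilon}+m^{c_\varepsilon})$, for every $\varepsilon>0$ and a suitable constant $c_\varepsilon$.
\item $\Ot\bigl((n+m)\,m^{1-1/(k+\beta-2)}\bigr)$, for every $\beta\ge2$ such that Boolean $K\times K$ matrices can be multiplied in time $\Ot(K^\beta)$.
\end{enumerate}
\end{theorem}

For $k=2$ the second bound is $\Ot(N^{2-1/\beta})$. With $\beta=2.372$~\cite{omega} it is $O(N^{1.579})$. The recently announced bound of $9/4$ on the matrix multiplication exponent~\cite{openai} would make it $O(N^{14/9+\varepsilon})$.

\section{An Overview of the Lower Bounds}\label{sec:lower}

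Both lower bounds use processes of a very restricted form. We call a process \emph{plain} if it has no \kwd{AND} block and every task other than $\kwd{start}$ and $\kwd{end}$ carries at most one literal.

\subsection{Round Processes}

For a set $S$ of literals, let $\langle S\rangle$ be a sequence of fresh tasks, one for each literal of $S$ and carrying just that literal. Let $\langle\emptyset\rangle$ be a fresh task with no annotation.

\begin{definition}[Round Process]\label{def:round}
Take a non-empty finite set $I$ and atoms $p_{c,\alpha}$ for $0\le c\le k$ and $\alpha\in I$. Let $\kwd{Off}$ denote a fresh copy of $\langle\{\neg p_{c,\alpha}\mid c\ge1,\ \alpha\in I\}\rangle$. A \emph{round process} is
\[
\kwd{SEQ}(\kwd{start},\kwd{Off},\ G_1,T_1,\kwd{Off},\ \dots,\ G_U,T_U,\kwd{Off},\ \kwd{end}),
\]
where the blocks $G_\gamma$ mention only atoms with $c\ge1$, and the blocks $T_\gamma$ only atoms with $c=0$. The task $\kwd{start}$ carries all $p_{c,\alpha}$ with $1\le c<k$, and $\kwd{end}$ carries all $p_{k,\alpha}$. For $\bar\alpha=(\alpha_0,\dots,\alpha_k)\in I^{k+1}$, let $q_{\bar\alpha}$ be the achievement obligation with
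\[
r=\neg p_{1,\alpha_1}\vee\dots\vee\neg p_{k-1,\alpha_{k-1}},\qquad t=p_{0,\alpha_0},\qquad d=p_{k,\alpha_k}.
\]
\end{definition}

\begin{lemma}[Rounds]\label{l:round}
An execution of a round process violates $q_{\bar\alpha}$ if and only if, for some $\gamma$, it contains a task of $T_\gamma$ carrying $p_{0,\alpha_0}$, and $p_{1,\alpha_1},\dots,p_{k,\alpha_k}$ all hold at the end of $G_\gamma$.
\end{lemma}

\subsection{Monotone Circuits}

For the first bound, each round offers an optional task for each atom. The verdicts then express that $k+1$ sets of rounds have a common element, and two classical results apply.

\begin{proposition}[Wegener~\cite{wegener}]\label{p:wegener}
Let $\kappa\ge2$. A monotone circuit computing all the functions $\bigvee_{\gamma=1}^U\bigwedge_{c=1}^{\kappa}x_{c,\alpha_c,\gamma}$, for $(\alpha_1,\dots,\alpha_\kappa)\in\{1,\dots,A\}^\kappa$, has at least $UA^\kappa/2$ gates.
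\end{proposition}

\begin{proposition}[Alon and Boppana~\cite{ab}]\label{p:clique}
For fixed $\sigma\ge3$, a monotone circuit deciding from the edge variables whether a graph on $\nu$ vertices has a clique of size $\sigma$ has $\Omega(\nu^\sigma/\log^\sigma\nu)$ gates.
\end{proposition}

\begin{theorem}[Monotone Lower Bound]\label{t:monotone}
Fix the width $k$ and either of the two types of obligation.
\begin{enumerate}
\item There is a constant $C$ such that, whenever $n\ge Cm^{1/(k+1)}$, some plain process of size at most $n$ and some set of at most $m$ obligations force every monotone circuit for their verdicts to have $\Omega(nm^{1-1/(k+1)})$ gates.
\item For every rational $\rho>1/(k+1)$ there is an infinite family of instances, with plain processes and $n=\Theta(m^\rho)$, for which every monotone circuit for the overall verdict has at least $nm^{1-1/(k+1)}/\log^{O(1)}n$ gates.
\end{enumerate}
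\end{theorem}

The second part shows that the cost is not caused by having $m$ outputs.

\subsection{Arbitrary Algorithms}

For the second bound, each round evaluates a formula, with \kwd{SEQ} as conjunction and \kwd{XOR} as disjunction. Formulae are built from literals with binary $\wedge$ and $\vee$, and their size is their number of leaves.

\begin{theorem}[Reduction from Formula Satisfiability]\label{t:formula}
Fix $k$, a rational $\rho>1/k$, and $\varepsilon>0$. Suppose that full compliance with $m$ achievement obligations of width $k$ is decidable in time $O(m^{\rho+1-1/k-\varepsilon})$ on plain processes of size at most $m^\rho$. Then, for some $\delta>0$, satisfiability of formulae with $\nu$ variables and size at most $2^{\delta\nu}$ is decidable in time $O(2^{(1-\delta)\nu})$.

In particular, the conclusion follows from an algorithm with time $\Ot(nm^{1-1/k-\varepsilon})+m^{O(1)}$, and from one with time $O(N^{2-1/k-\varepsilon})$.
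\end{theorem}

Notice that this is a lower bound only under the assumption that no such satisfiability algorithm exists. Such an algorithm would imply that $\mathbf{E}^{\mathbf{NP}}$ has no formulae of size $2^{o(\nu)}$~\cite{ahvw}. The recent subexponential algorithms concern conjunctive normal forms, and we know of no extension of them to formulae of size $2^{\delta\nu}$.

\section{Conclusion}\label{sec:conclusion}

We have measured the cost of checking $m$ conditional obligations over literals, per unit of size of an acyclic structured process model.

\begin{description}
\item[By monotone aggregation] The worst-case cost of the verdicts is $\Theta(m^{2/3})$, unconditionally, for $m$ up to order $n^3$.
\item[By arbitrary algorithms] The cost is at most $m^{1/2+\varepsilon}$, apart from logarithmic factors and an additive polynomial in $m$. The exponent $1/2$ is optimal unless formula satisfiability can be sped up as in Theorem~\ref{t:formula}.
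\end{description}

Two gaps remain for arbitrary algorithms. When $n$ and $m$ are comparable, the exponent of $N$ is only located between the conditional bound $3/2$ and $2-1/\beta$. Moreover, Theorem~\ref{t:formula} uses achievement obligations, so frameworks containing only maintenance obligations might admit faster algorithms.

\newpage
\appendix

\section{Failure Sketches}

\begin{proof}[Lemma~\ref{l:sketch}]
\textbf{Soundness}: If the class contains a failure sketch, then some word of the set has this sketch, and that word is failing.

\medskip\noindent\textbf{Completeness}:
\begin{enumerate}
\item Let $w$ be failing through the positions $i\le j$. Mark $i$ and $j$. For each $p\in\{i,j\}$ and $c\in\{1,\dots,k\}$, also mark the last position up to $p$ that is non-zero in coordinate $c$, if there is one.
\item At most $2k+2$ positions are marked. Hence $w$ splits into $g$ factors so that each marked position is a factor by itself. Let $s$ be the resulting sketch, and let $w'$ be any word with sketch $s$. We show that $w'$ is failing.
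\item In the factorisation of $w'$, a marked position corresponds to a non-empty repetition of its letter, which we call its \emph{run}. Empty factors correspond to empty factors.
\item Fix $p$ and $c$ as in 1. In $w$, the factors after the position marked for $p$ and $c$, up to and including $p$, are zero in coordinate $c$. If no position was marked, all factors up to and including $p$ are zero in it. These are properties of $s$, so they are also true of $w'$. Hence, at every position of the run of $p$, coordinate $c$ holds if and only if it holds at $p$ in $w$.
\item A disjunction holds nowhere in a non-empty interval if and only if it does not hold at the first position and no letter of the interval has $+$ in one of its coordinates.
\item Let $i'$ be the first position of the run of $i$. It has $+$ in coordinate $0$. We distinguish the two types.
\begin{description}
\item[Achievement] Let $j'$ be the last position of the run of $j$. The intervals $[i,j]$ and $[i',j']$ contain the same letters. From 4. and 5., $r$ holds nowhere in $[i',j']$. If $d$ holds at $j$, then it holds at $j'$ by 4. If $j$ is the last position, then so is $j'$ by 3.
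\item[Maintenance] Let $j'$ be the first position of the run of $j$. From 4., $r$ does not hold at $j'$. If $i=j$, then $[i',j')$ is empty. Otherwise it contains the same letters as $[i,j)$, and $d$ holds nowhere in it by 4. and 5.
\end{description}
\item From 6., $w'$ is failing. Therefore $s$ is a failure sketch.\qed
\end{enumerate}
\end{proof}

\begin{proof}[Lemma~\ref{l:agg}]
\begin{enumerate}
\item The claim about the union is immediate.
\item A factorisation of an interleaving of $w\in X$ and $w'\in Y$ induces factorisations of $w$ and $w'$. If these have sketches $s$ and $s'$, the given one has sketch $s\cup s'$. If the interleaving is $ww'$, then moreover $s\trianglelefteq s'$.
\item Conversely, let $w=w_1\cdots w_g$ and $w'=w'_1\cdots w'_g$ have sketches $s$ and $s'$. The word $(w_1w'_1)\cdots(w_gw'_g)$ is an interleaving with sketch $s\cup s'$. If $s\trianglelefteq s'$, no letter of $w'$ precedes a letter of $w$ in it, so it equals $ww'$.\qed
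\end{enumerate}
\end{proof}

\section{Shared Evaluation}

\subsection{Balancing and Sharing}

\begin{proof}[Lemma~\ref{l:balance}]
We decompose blocks and contexts recursively, omitting empty parts.
\begin{enumerate}
\item Let $B$ be a block of weight $w$ that is not a task. Let $B'$ be a minimal sub-block of weight greater than $w/2$, possibly $B$ itself. Then $B=C[B']$, where $C$ weighs less than $w/2$. Either $B'$ is a task, or $B'=\kwd{op}(\Box,B_2)[B_1]$, where $B_1$ and $B_2$ weigh at most $w/2$.
\item Let $C$ be a context of weight $w$. Following the path to its hole, write $C=C_1[C_2[\cdots C_z]]$, where each $C_a$ is $\kwd{op}(\Box,B_a)$ or $\kwd{op}(B_a,\Box)$. Take the least $a$ such that $C_1,\dots,C_a$ together weigh more than $w/2$. Then $C=C'[C_a[C'']]$, where $C'$ and $C''$ weigh at most $w/2$, and $C_a$ is made from the block $B_a$.
\item From 1. and 2., on every downward path the weight halves, or a leaf is reached, within a bounded number of steps. Hence, for each $j\ge0$, a task lies below $O(1)$ nodes of weight in $[2^j,2^{j+1})$.
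\item From 3., the nodes in this range have total weight $O(n)$, and there are $O(n/2^j)$ of them. Summing over $j$ gives $\sum_u|u|=O(n\log n)$. Each split takes time linear in the weight of its part, so the construction takes time $\Ot(n)$.
\item From 4.,
\[
\sum_u\min(m,|u|^\kappa)=O\Bigl(n\sum_{j\ge0}\min\bigl(m2^{-j},2^{(\kappa-1)j}\bigr)\Bigr).
\]
The terms increase geometrically while $2^j\le m^{1/\kappa}$ and decrease geometrically afterwards. Their sum is $O(m^{1-1/\kappa})$.\qed
\end{enumerate}
\end{proof}

\begin{proof}[Lemma~\ref{l:share}]
\begin{enumerate}
\item The tuples $q$ and $q|u$ give the same letters to the tasks below $u$. Hence $\val(u,q)=\val(u,q|u)$.
\item Let $Q'_u=\{q|u\mid q\in Q'\}$. Since $|L(u)|\le2|u|$, we have $|Q'_u|\le\min(m,(2|u|+1)^\kappa)$. From Lemma~\ref{l:balance}, $\sum_u|Q'_u|=O(nm^{1-1/\kappa})$.
\item The sets $L(u)$ are computed and sorted in total time $\Ot(n)$. If $u$ is a child of $v$, then $(q|v)|u=q|u$, so $Q'_u$ is obtained from $Q'_v$ by projecting and sorting. The set at the root is obtained in the same way from $Q'$.
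\item From the leaves upwards, store $\val(u,q)$ for each $q\in Q'_u$. From 1., each value needs at most two lookups and one rule of Table~\ref{tab:values}. With 2. and 3., this gives the time bounds.
\item Represent a value by one bit for each sketch and, in a context, one for each pair of sketches. At a task $e$ each bit is $x_e$ or $0$. In every other rule, each bit is a fixed monotone function of the bits of the arguments. The sets $Q'_u$ do not depend on $x$. Hence $O(1)$ gates for each pair counted in 2. suffice.\qed
\end{enumerate}
\end{proof}

\begin{proof}[Theorem~\ref{t:shared}]
Apply Lemma~\ref{l:share} to $Q$ with $\kappa=k+1$. From Lemma~\ref{l:sketch}, the verdict of $q$ is the disjunction of the bits of the failure sketches in its value at the root. This costs $O(1)$ gates for each projection at the root. The overall verdict needs $m$ conjunctions and $m-1$ disjunctions more.\qed
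\end{proof}

\subsection{Matrix Products}

\begin{proof}[Lemma~\ref{l:witness}]
Give the tasks below $u$ the letters $\lambda_q$, and the other tasks the letters $\lambda_{q^{(0)}}$. Compared with $\lambda_q$, this only erases coordinate $0$ outside $u$, and that coordinate matters only at the position $i$ of Definition~\ref{def:violation}. From Lemma~\ref{l:sketch} we obtain:
\begin{quote}
$(\ast)$ $\val(u,q)\in\out(u,b)$ if and only if some execution violates $q$ with the task at position $i$ lying below $u$.
\end{quote}

\noindent\textbf{Soundness}: A witness gives a violation by $(\ast)$.

\medskip\noindent\textbf{Completeness}:
\begin{enumerate}
\item Take a violation, and let $e$ be its task at position $i$. Let $u$ be the first node on the path from the root to $e$ that is $c$-thin for some $c$. It exists because leaves are $c$-thin.
\item If $u$ is the root, all literals of $q$ are in $M(u)$ by definition. Otherwise its parent $v$ is not $c$-thin for any $c$, so $l_1,\dots,l_k\in L(v)=M(u)$. Also $t\in L(v)$, since $e$ carries $t$.
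\item From 1., 2. and $(\ast)$, $u$ is the required witness.\qed
\end{enumerate}
\end{proof}

\begin{proof}[Theorem~\ref{t:matrix}]
We use positive integers $K$ and $W$, chosen at the end. Let $T(K,W)\ge KW$ bound the time for multiplying a Boolean $K\times W$ matrix by a $W\times K$ one.
\begin{enumerate}
\item \emph{Values.} For each $c\in\{0,\dots,k\}$, apply Lemma~\ref{l:share} with $\kappa=k$ to the set $Q^{(c)}=\{q^{(c)}\mid q\in Q\}$. This takes time $\Ot(m+nm^{1-1/k})$.

\item \emph{The sets $\out$.} We store $\out(u,b)$ for each body $b$ of an obligation and each node $u$ such that the entries of $b$ are in $M(u)$. By Lemma~\ref{l:balance}, the number of these pairs is at most
\[
m+2\sum_v\min(m,|L(v)|^k)=O(m+nm^{1-1/k}).
\]
At the root, $\out$ consists of the classes containing a failure sketch. Let $u$ be a child of $v$. Since $M(u)\subseteq M(v)$, the bodies for $u$ are found by filtering those for $v$. A value is in $\out(u,b)$ exactly when the rule at $v$ sends it into $\out(v,b)$. If $u$ has a sibling $u'$, the other argument of this rule is $\val(u',(\bot,b))$, known from 1. The time is again $\Ot(m+nm^{1-1/k})$.

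\item \emph{Keys.} Let $1\le c\le k$ and $q'\in Q^{(c)}$. Define $\key(u,q')$ as $\val(u,q')$ if $u$ is an inner node, and as the letter $\lambda_{q'}(e)$ if $u$ is the task $e$. There are $O(1)$ possible keys. If $u$ is $c$-thin for an obligation $q$ with body $b$, then
\[
\val(u,q)=\varphi_c\bigl(u,b,\key(u,q^{(c)})\bigr)
\]
for the following function $\varphi_c$. At an inner node it returns the key, which is correct because $l_c\notin L(u)$. At a task it fills in coordinate $c$ of the key according to $l_c$, and returns the class of that letter. Together with 1. and 2., this lets us test in time $\Ot(1)$ whether a given node is a witness for a given obligation.

\item \emph{Frequencies.} For each literal $l$, list the nodes in $J(l)=\{u\mid l\in M(u)\}$. By Lemma~\ref{l:balance}, the total length $Z$ of these lists is $\Ot(n+m)$. Call $l$ \emph{heavy} if $|J(l)|>Z/K$. There are fewer than $K$ heavy literals.

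\item \emph{Obligations with a literal $l$ that is not heavy.} By Lemma~\ref{l:witness}, it suffices to test the nodes of $J(l)$. From 3., all these obligations are decided in time $\Ot(m+mZ/K)$.

\item \emph{Obligations whose literals are all heavy.} Fix $c\in\{1,\dots,k\}$ and a tuple $\pi$ of $k-1$ heavy literals. Let $\pi[l]$ be the result of inserting $l$ into $\pi$ at place $c$. Let $J_\pi$ be the list $J$ of the first entry of $\pi$. We form Boolean matrices $X$ and $Y$. The rows of $X$ and the columns of $Y$ are indexed by the heavy literals. The inner index ranges over the pairs $(u,z)$, where $u\in J_\pi$ and $z$ is a possible key at $u$.
\begin{itemize}
\item $X[l,(u,z)]=1$ if and only if $b=\pi[l]$ is the body of an obligation, its entries are in $M(u)$, the node $u$ is a leaf or $l\notin L(u)$, and $\varphi_c(u,b,z)\in\out(u,b)$.
\item $Y[(u,z),t]=1$ if and only if $q'=(t,\pi[\bot])$ is in $Q^{(c)}$ and $\key(u,q')=z$.
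\end{itemize}
Each entry is computed in time $\Ot(1)$.

\item Let $q=(t,\pi[l])$ be an obligation with $t$ and $l$ heavy. Every witness for $q$ belongs to $J_\pi$. From 3. and 6., $(XY)[l,t]=1$ if and only if $q$ has a $c$-thin witness. By Lemma~\ref{l:witness}, the products for all $c$ and $\pi$ decide the obligations not covered by 5., with $k$ lookups each.

\item \emph{Cost.} There are at most $K^{k-1}$ tuples $\pi$, and $\sum_\pi|J_\pi|\le K^{k-2}Z$. Cutting each inner dimension into pieces of length $W$ gives $O(K^{k-2}Z/W+K^{k-1})$ products. Since $T(K,W)\ge KW$, their cost also covers building the matrices. The total time is
\[
\Ot\Bigl(m+nm^{1-1/k}+\frac{mZ}{K}+\Bigl(\frac{K^{k-2}Z}{W}+K^{k-1}\Bigr)T(K,W)\Bigr).
\]

\item For the first bound, take $K=\lceil m^{1/k}\rceil$ and $W=K^p$, with $p$ from Proposition~\ref{p:lr}. Then $T(K,W)=\Ot(WK^{1+\varepsilon})$, and the last term in 8. is $\Ot(ZK^{k-1+\varepsilon}+K^{k+p+\varepsilon})$. As $Z=\Ot(n+m)$, the total is $\Ot(nm^{1-1/k+\varepsilon}+m^{c_\varepsilon})$ for a constant $c_\varepsilon$.

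\item For the second bound, take $W=K=\lceil m^{1/(k+\beta-2)}\rceil$. The last term in 8. is
\[
\Ot(ZK^{k+\beta-3}+K^{k+\beta-1})=\Ot(mZ/K+mK).
\]
Since $k+\beta-2\ge k\ge2$, we have $K=O(m/K)$ and $m^{1-1/k}=O(m/K)$. The total is therefore $\Ot((n+m)\,m/K)$.\qed
\end{enumerate}
\end{proof}

\section{Lower Bounds}

\subsection{Round Processes}

\begin{proof}[Lemma~\ref{l:round}]
\textbf{Soundness}: The block $T_\gamma$ changes no atom with $c\ge1$. At the given task of $T_\gamma$, the deadline therefore holds and the requirement does not. Take its position as both $i$ and $j$.

\medskip\noindent\textbf{Completeness}:
\begin{enumerate}
\item Let $i\le j$ give a violation. The task at $i$ carries $p_{0,\alpha_0}$, so it belongs to some $T_\gamma$.
\item After the first $\kwd{Off}$, each atom with $c\ge1$ always has a truth value. The requirement does not hold at $i$, so $p_{1,\alpha_1},\dots,p_{k-1,\alpha_{k-1}}$ hold at $i$, and hence at the end of $G_\gamma$.
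\item The requirement holds at the end of the $\kwd{Off}$ that follows $T_\gamma$, so $j$ comes earlier. In particular $j$ is not the last position, and $p_{k,\alpha_k}$ holds at $j$.
\item From 3., no task after $G_\gamma$ and up to $j$ carries $p_{k,\alpha_k}$. Hence this literal holds at the end of $G_\gamma$.\qed
\end{enumerate}
\end{proof}

\subsection{Monotone Circuits}

\begin{proof}[Theorem~\ref{t:monotone}]
\begin{enumerate}
\item Let $|I|=A$. For each $c$, $\alpha$ and round $\gamma$, take a task $e_{c,\alpha,\gamma}$ carrying only $p_{c,\alpha}$, with variable $x_{c,\alpha,\gamma}$. Let $H_{c,\gamma}$ be the sequence of the blocks $\kwd{XOR}(e_{c,\alpha,\gamma},\langle\emptyset\rangle)$ for $\alpha\in I$. We fix the variables of all other tasks to $1$, which does not increase the size of a circuit.

\item For achievement obligations, use the round process with $G_\gamma=\kwd{SEQ}(H_{1,\gamma},\dots,H_{k,\gamma})$ and $T_\gamma=H_{0,\gamma}$, and all the $A^{k+1}$ obligations $q_{\bar\alpha}$. From Lemma~\ref{l:round}, the verdict for $\bar\alpha$ is
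\begin{equation}\label{eq:verdict}
\bigvee_{\gamma=1}^U\ \bigwedge_{c=0}^k x_{c,\alpha_c,\gamma}.
\end{equation}

\item For maintenance obligations, keep the requirements and triggers, and take the deadlines $\neg p_{k,\alpha_k}$, which $\kwd{end}$ now carries in place of the old ones. Order each round as
\[
H_{k,\gamma},\ H_{0,\gamma},\ H_{1,\gamma},\dots,H_{k-1,\gamma},\ \kwd{Off}.
\]
If all $k+1$ tasks $e_{c,\alpha_c,\gamma}$ are executed, there is a violation with $j$ at the end of $H_{k-1,\gamma}$. Conversely, let a violation be triggered by $e_{0,\alpha_0,\gamma}$. The requirement holds at $i$, so $j>i$ and the deadline does not hold at $i$. Thus $e_{k,\alpha_k,\gamma}$ was executed. The deadline holds at the end of the round, so $j$ lies in the round. The requirement fails at $j$, so the other $k-1$ tasks were executed too. The verdict is again~\eqref{eq:verdict}.

\item In both cases the process is plain and has size $\Theta(AU)$. Choose $C$ so that its size is at most $CAU$.

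\item For the first claim, take $A=\lfloor m^{1/(k+1)}\rfloor$ and $U=\lfloor n/(CA)\rfloor\ge1$. From~\eqref{eq:verdict} and Proposition~\ref{p:wegener} with $\kappa=k+1$, the circuit has at least $UA^{k+1}/2=\Omega(nA^k)=\Omega(nm^{1-1/(k+1)})$ gates.

\item For the second claim, choose positive integers $a,a'$ with $a'/a=(k+1)\rho-1$, and let $\sigma=(k+1)a+a'$. Let $I$ be the set of $a$-tuples of vertices of a graph on $\nu$ vertices, and index the rounds by the $a'$-tuples. Then $m=\nu^{(k+1)a}$ and $n=\Theta(\nu^{a+a'})=\Theta(m^\rho)$, so that $nm^{1-1/(k+1)}=\Theta(\nu^\sigma)$.

\item Take a monotone circuit for $\kwd{Viol}$. Replace $x_{c,\alpha,\gamma}$ by the statement that the $a+a'$ vertices of $\alpha$ and $\gamma$ are distinct and pairwise adjacent. Replace the variable $y$ of the obligation for $\bar\alpha$ by the same statement about the $(k+1)a$ vertices of $\bar\alpha$. Each statement is the constant $0$ or a conjunction of $O(1)$ edge variables. This adds $O(\nu^{a+a'}+\nu^{(k+1)a})=O(\nu^{\sigma-1})$ gates.

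\item From~\eqref{eq:verdict}, the new circuit accepts if and only if, for some $\bar\alpha$ and $\gamma$, all their $\sigma$ vertices are distinct and pairwise adjacent. It therefore detects cliques of size $\sigma$. From Proposition~\ref{p:clique} and 7., the original circuit has $\Omega(\nu^\sigma/\log^\sigma\nu)$ gates. With 6., this proves the claim.\qed
\end{enumerate}
\end{proof}

\subsection{Arbitrary Algorithms}

\begin{proof}[Theorem~\ref{t:formula}]
Let $F$ be a formula with $\nu$ variables and size $s$. Let $a\ge1$ be an integer with $ka\le\nu$, chosen in 6.
\begin{enumerate}
\item Split the variables into groups $V_1,\dots,V_k$ of $a$ variables each, and a remainder $V$. Let $I=\{0,1\}^a$, and index the rounds by the assignments $\gamma$ to $V$. Fix one $\alpha_0\in I$, and take the $m=2^{ka}$ obligations $q_{\bar\alpha}$ with this first entry.

\item Obtain a block $F_\gamma$ from $F$ by replacing $\wedge$ with \kwd{SEQ}, $\vee$ with \kwd{XOR}, and each leaf $\ell$ as follows.
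\begin{itemize}
\item If the variable of $\ell$ is in $V_c$, use $\langle\{\neg p_{c,\alpha}\mid\alpha\text{, as an assignment to }V_c\text{, falsifies }\ell\}\rangle$.
\item If it is in $V$, use $\langle\emptyset\rangle$ when $\gamma$ satisfies $\ell$, and $\langle\{\neg p_{1,\alpha}\mid\alpha\in I\}\rangle$ otherwise.
\end{itemize}
Form the round process with
\[
G_\gamma=\kwd{SEQ}\bigl(\langle\{p_{c,\alpha}\mid c\ge1,\ \alpha\in I\}\rangle,\ F_\gamma\bigr),\qquad T_\gamma=\langle\{p_{0,\alpha_0}\}\rangle.
\]

\item Fix $\alpha_1,\dots,\alpha_k$ and $\gamma$. Call an execution of a block \emph{clean} if none of its tasks carries one of $\neg p_{1,\alpha_1},\dots,\neg p_{k,\alpha_k}$. The block of a leaf has a clean execution exactly when $(\alpha_1,\dots,\alpha_k,\gamma)$ satisfies the leaf. A \kwd{SEQ} block has one exactly when both its sub-blocks do, and an \kwd{XOR} block exactly when at least one does. By induction, $F_\gamma$ has a clean execution if and only if $(\alpha_1,\dots,\alpha_k,\gamma)$ satisfies $F$.

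\item The tasks of $F_\gamma$ carry only negative literals. Hence $p_{1,\alpha_1},\dots,p_{k,\alpha_k}$ all hold at the end of $G_\gamma$ exactly when the execution of $F_\gamma$ is clean. From 3. and Lemma~\ref{l:round}, the process is fully compliant if and only if $F$ is unsatisfiable.

\item The process is plain and has $2^\nu/m$ rounds, each of size $O(sm^{1/k})$. For some constant $C\ge1$, its size is at most $Cs2^\nu m^{1/k-1}$.

\item Let $\eta=\rho+1-1/k$, so that $\eta>\max(1,\rho)$. Decreasing $\varepsilon$ only weakens the hypothesis, so assume $\eta-\varepsilon>\max(1,\rho)$. Choose the least $a\ge1$ such that $m^\eta\ge Cs2^\nu$. Then $m^\eta=O(s2^\nu)$. From 5., the process has size at most $m^{\eta+1/k-1}=m^\rho$.

\item Choose $\delta>0$ such that $1+\delta<\eta$ and $(1+\delta)(1-\varepsilon/\eta)\le1-\delta$, and let $s\le2^{\delta\nu}$. From 6., $m=O(2^{(1+\delta)\nu/\eta})$. Hence $ka\le\nu$ for all sufficiently large $\nu$, as required.

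\item Building the instance takes time $\Ot(m+m^\rho)$, and deciding it takes time $O(m^{\eta-\varepsilon})$. From 6. and 7., the total is
\[
O(m^{\eta-\varepsilon})=O\bigl(2^{(1+\delta)(1-\varepsilon/\eta)\nu}\bigr)=O(2^{(1-\delta)\nu}).
\]

\item For the last sentence of the theorem we may assume $\varepsilon<1-1/k$. An algorithm with time $\Ot(nm^{1-1/k-\varepsilon})+O(m^{c})$ meets the hypothesis with any integer $\rho\ge\max(1,c)$ and with $\varepsilon/2$ in place of $\varepsilon$. An algorithm with time $O(N^{2-1/k-\varepsilon})$ meets it with $\rho=1$.\qed
\end{enumerate}
\end{proof}

\end{document}
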